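\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\x{{\bf x}}
\def\w{{\bf w}}
\def\CH{\mathcal{H}}
\def\CG{\mathcal{G}}
\def\CX{\mathcal{X}}
\def\E{\mathbb{E}}
\def\KL{\mathrm{KL}}
\def\rb{\bar r}

\title{Precise Log-loss Regret for General Classes\\ via Sequential Hellinger Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online prediction under logarithmic loss against an arbitrary class of experts, with adversarial features and finitely many labels. We compare three quantities: the minimax regret, the average minimax regret (in which the labels are drawn from one of the experts), and a sequential Hellinger entropy of the class. If any one of them is slowly varying in the horizon $T$, then all three are asymptotically equal, leading constant included. For every class with regret $T^{o(1)}$ the same holds at almost all horizons. In particular, whenever the regret behaves like $a\log T$, the constant $a$ is the growth exponent of a covering number. The experts need not be parameterized, smooth, or bounded away from zero. For regular growth $T^\gamma$ with $\gamma<1/2$, the three quantities agree up to constant factors. Both thresholds, $T^{o(1)}$ and $\sqrt T$, are sharp, and beyond $\sqrt T$ we find the exact worst-case order of the gap. The main tool is a splitting of each label into a random sequence of bits on which the log-loss is Lipschitz in Hellinger distance.
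\end{abstract}

\section{Introduction}

In sequential probability assignment, a learner sees a feature $\x_t\in\CX$ in each round $t\le T$ and announces a distribution $\phi_t(\cdot\mid \x^t,y^{t-1})$ over $K\ge2$ labels. It then sees the label $y_t$ and pays $-\log\phi_t(y_t\mid\x^t,y^{t-1})$. The learner competes with a nonempty class $\CH$ of experts $h:\CX\to\Delta$, where $\Delta$ is the set of distributions over the labels. We write
$$
P_h(y^T\mid\x^T)=\prod_{t=1}^Th(y_t\mid\x_t),\qquad
Q_\phi(y^T\mid\x^T)=\prod_{t=1}^T\phi_t(y_t\mid\x^t,y^{t-1}),
$$
so that $\log(P_h/Q_\phi)$ is the excess loss of the learner over $h$. Two models for the labels are in common use.

\medskip
\noindent\textbf{Adversarial Labels:} If nothing is assumed about the labels, the value of the problem is the \emph{sequential minimax regret}
\begin{equation}
r^a_T(\CH)=\inf_\phi\ \sup_{h\in\CH,\ \x^T}\ \max_{y^T:\,P_h(y^T\mid\x^T)>0}\ \log\frac{P_h(y^T\mid\x^T)}{Q_\phi(y^T\mid\x^T)}.
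\end{equation}

\noindent\textbf{Stochastic Labels:} If the labels are generated by an unknown expert, the value is the \emph{average minimax regret}, or redundancy,
\begin{equation}
\rb_T(\CH)=\inf_\phi\ \sup_{h\in\CH,\ \x^T}\ \KL\big(P_h(\cdot\mid\x^T)\,\|\,Q_\phi(\cdot\mid\x^T)\big).
\end{equation}
In both models the features are arbitrary and are revealed one at a time. Clearly $\rb_T\le r^a_T\le T\log K$.

Our starting point is the work of Wu, Heidari, Grama and Szpankowski \cite{whgs}, who bounded $r^a_T$ through global sequential covers in the supremum norm. They showed that a Lipschitz class with $d$ parameters can have regret $d\log T$, whereas a bounded Hessian reduces this to $\frac d2\log T$. They also observed that their covers cannot tell $|\langle\w,\x\rangle|$ from $(1+\langle\w,\x\rangle)/2$, although the regrets differ, and they asked for a finer complexity measure. Our goal is a single measure that gives the precise regret, leading constant included, with no structural assumption on $\CH$.

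\paragraph{Regrets in Information Theory.}
For a smooth $d$-dimensional family of sources, the worst-case and the average regret both equal $\frac d2\log T+O(1)$ \cite{rissanen,cb}. The two are computed separately, by local expansion of the likelihood. Drmota and Szpankowski \cite{ds} set out to establish such equivalences directly, and did so for memoryless and Markov sources. The average regret is the better understood of the two. For i.i.d.\ data, Haussler and Opper \cite{ho} and Yang and Barron \cite{yb} relate it to metric entropy in great generality. We show that in online learning the equivalence is a consequence of slow growth alone.

\paragraph{Main Contributions.}
Table~\ref{tab} lists our results. The complexity measure is the \emph{sequential Hellinger entropy} $\Phi_T$ of Definition~\ref{def}, a softened logarithm of a covering number $N_T$. Theorem~\ref{th1} bounds $r^a_T$ in terms of $\Phi$ for every class and horizon. Its leading coefficient is $1+\epsilon$, and it contains no logarithmic factor. In turn, $\Phi$ is bounded by $\rb$ with leading coefficient arbitrarily close to one (Lemma~\ref{lem-low}). Together the two bounds give
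$$
r^a_T\sim\rb_T\sim\Phi_T
$$
for all slowly growing classes (Theorem~\ref{th2}). They identify the constant in front of $\log T$ as a covering exponent (Theorem~\ref{th3}), and they give the exact order for regular growth below $\sqrt T$ (Theorem~\ref{th4}). Theorem~\ref{th5} shows that these ranges cannot be enlarged. As an application, in fixed dimension $d$ the two classes mentioned above have regrets $(d-\frac12)\log T$ and $\frac d2\log T$, up to $O(\log\log T)$.

The difficulty with log-loss lies in small probabilities, where it is not Lipschitz. Our new device is to disclose a rare label gradually, through a random number of nearly balanced bits (Lemma~\ref{lem-split}). On each bit, the log-odds assigned by an expert are Lipschitz in Hellinger distance. Late bits have large Lipschitz constants, but they are reached so seldom that the expected sum of the squared constants stays bounded, however rare the label is.

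\begin{table}[h]
\centering\small
\caption{Summary of results. Here $F_T$ is any one of $r^a_T$, $\rb_T$, $\Phi_T$.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|r}
\toprule
\textbf{Growth} & \textbf{Conclusion} & \textbf{Comment}\\
\midrule
Any & $\rb_T\le r^a_T\le O(1)\int_0^1\min\{\rb_{KT/u^2},KT\}\,du$ & Theorem~\ref{th1}\\
$F_{2T}\sim F_T$ & $r^a_T\sim\rb_T\sim\Phi_T$ & Theorem~\ref{th2}\\
$F_T=T^{o(1)}$ & the same, for almost all $T$ & Theorem~\ref{th2}\\
$F_T\sim a\log T$ & $r^a_T\sim\rb_T\sim\log N_T(1)$ & Theorem~\ref{th3}\\
$F_T\asymp T^\gamma$, $\gamma<1/2$ & $r^a_T\asymp\rb_T\asymp\Phi_T$ & Theorem~\ref{th4}\\
$\rb_T=O(\sqrt T)$ & $r^a_T=O(\sqrt T\log T)$, attained & Theorem~\ref{th5}\\
$\rb_T=O(T^\gamma)$, $\gamma>1/2$ & $r^a_T=O(T^{(3\gamma-1)/(2\gamma)})$, attained & Theorem~\ref{th5}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
Entropy bounds on the worst-case log-loss regret begin with \cite{oh,cbl}, which use a metric on log-probabilities. Sequential covers were applied to the problem in \cite{rs15}. Bilodeau, Foster and Roy \cite{bfr} found the best rate that follows from sequential covers in the supremum norm, and showed that such covers do not determine the regret. The constants were made optimal in \cite{whgs}. Liu, Attias and Roy \cite{lar} expressed $r^a_T$ exactly as a Shtarkov sum over a feature tree. Our upper bound starts from their formula.

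The closest result is that of Jia, Polyanskiy and Rakhlin \cite{jpr}, who introduced sequential covers in the square-root (Hellinger) metric. For binary labels and entropy of order $\alpha^{-p}$ at scale $\alpha$, with $p\le2$, they determine the regret up to powers of $\log T$. For parametric classes such factors are at least as large as the regret itself. We use a cumulative Hellinger distance where they use a maximum over rounds, and we obtain the leading constant for slow growth and the exact order below $\sqrt T$. For the Gaussian location model without features, Mourtada \cite{mourtada} characterized both regrets up to constant factors. Gaussian width has recently been compared with integrals of mutual information over noise levels (see \cite{subg} and its references), which resemble our integral over horizons.

Several of our ingredients have earlier sources. The functional $\Phi_T$ is a sequential version of the Laplace transform of Hellinger distance used in \cite{ho}, and is related to the fractional covers of \cite{alon,bdr}. Chaining with randomized approximations and mutual information goes back to \cite{ab,aav}. Lemma~\ref{lem-fin} uses the smooth truncation of \cite{whgs} and the method of pessimistic estimators \cite{raghavan}. For $\{0,1\}$-valued classes, a predictor is turned into a finite cover by arithmetic coding in \cite{ws}.

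\section{Problem Formulation and Preliminaries}

Logarithms are natural unless a base is shown. We write $a_T\sim b_T$ if $a_T/b_T\to1$, and $a_T\asymp b_T$ if the ratio stays between positive constants. In asymptotic statements $\CH$ and $K$ are fixed. A horizon that is not an integer is rounded up. The upper logarithmic density of a set $A$ of horizons is $\limsup_n(\log n)^{-1}\sum_{T\in A,\,T\le n}1/T$.

For $p,p'\in\Delta$ let $\rho(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. Recall that $\sqrt\rho$ is a metric, that $\rho$ is jointly convex, and that $\rho(p,p')\le\KL(p\|p')$. A \emph{sequential function} is a map $g$ from finite feature sequences to $\Delta$. Its distance from an expert along $\x^T$ is
$$
D(h,g\mid\x^T)=\sum_{t=1}^T\rho\big(h(\x_t),g(\x^t)\big).
$$

\begin{definition}\label{def}
A set $\CG$ of sequential functions is a \emph{Hellinger cover} of radius $\alpha$ if for all $h\in\CH$ and $\x^T$ some $g\in\CG$ has $D(h,g\mid\x^T)\le\alpha$. The least size of such a cover is $N_T(\alpha)$. The \emph{sequential Hellinger entropy} of $\CH$ is
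$$
\Phi_T=\inf_{\mu,\,(g_w)}\ \sup_{h\in\CH,\ \x^T}\ -\log\int e^{-D(h,g_w\mid\x^T)}\,d\mu(w).
$$
The infimum is over probability measures $\mu$ and families of sequential functions $g_w$ with each $g_w(\x^t)$ measurable in $w$.
\end{definition}

These covers are global in the sense of \cite{whgs}, and only the distance has changed. The quantities $r^a_T$, $\rb_T$, $\Phi_T$ and $N_T(\alpha)$ are nondecreasing in $T$. Taking $\mu$ uniform on a cover, and using independent draws of $w$ on $k$ consecutive blocks, gives respectively
\begin{equation}\label{eq-basic}
\Phi_T\le\alpha+\log N_T(\alpha),\qquad \Phi_{kT}\le k\,\Phi_T .
\end{equation}

\paragraph{Lower Bounds.}
A good predictor, run on labels that it generates itself, is a good random cover. This gives our general lower bound on both regrets.

\begin{lemma}\label{lem-low}
For all integers $k,T\ge1$ we have $\Phi_T\le(1+1/k)\,\rb_{kT}$.
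\end{lemma}
\begin{proof}
Let $\phi$ have average regret at most $C$ over $kT$ rounds. Given $\x^T$, present each $\x_t$ to $\phi$ in $k$ consecutive rounds. Let $\hat p_t$ be the mean of the $k$ predictions made on $\x_t$, and put $D=\sum_t\rho(h(\x_t),\hat p_t)$. Both are functions of the labels.

Use a uniform seed $w\in[0,1]^{kT}$ to draw each label from the current prediction, and set $g_w(\x^t)=\hat p_t$. The labels then have the law $Q=Q_\phi$. Let $P$ be their law under $h$. The chain rule and the convexity of $\rho$ give $k\,\E_PD\le\KL(P\|Q)\le C$. By Jensen's inequality,
$$
\E_Q\,e^{-D}\ge\E_P\big[(Q/P)e^{-D}\big]\ge e^{-C-C/k}.\qedhere
$$
\end{proof}

\paragraph{Upper Bounds.}
A \emph{feature tree} $\tau$ assigns a feature to every label sequence of length less than $T$. We write $\x^T_\tau(y^T)$ for the sequence with $\x_t=\tau(y^{t-1})$. We need the following extension of Shtarkov's formula \cite{shtarkov}.

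\begin{lemma}[{\cite[Theorem 3.2]{lar}}]\label{lem-sht}
$\displaystyle r^a_T(\CH)=\sup_\tau\,\log\sum_{y^T}\sup_{h\in\CH}P_h\big(y^T\mid\x^T_\tau(y^T)\big)$.
\end{lemma}

\section{Main Results}

\paragraph{General Results.}
All our upper bounds on the regret come from one inequality.

\begin{theorem}\label{th1}
There is an absolute integer constant $c$ with the following property. Let $\CH$ be any class, $T\ge1$, $0<\epsilon\le1$, and $M=cKT/\epsilon^5$. Then for every integer $n\ge M$,
\begin{equation}\label{eq-main}
r^a_T\le(1+\epsilon)\,\Phi_n+\sqrt M\int_n^\infty\min\{\Phi_s,M\}\,\frac{ds}{s^{3/2}} .
\end{equation}
In particular,
\begin{equation}\label{eq-red}
\tfrac12\Phi_T\le\rb_T\le r^a_T\le 8c\int_0^1\min\{\rb_{KT/u^2},\,KT\}\,du .
\end{equation}
\end{theorem}

We have not tried to optimize $c$ or the power of $\epsilon$. Taking $n=mT$ and substituting $s=n/u^2$ in \eqref{eq-main} gives a form that we use often:
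\begin{equation}\label{eq-eps}
r^a_T\le(1+\epsilon)\,\Phi_{mT}+2\epsilon\int_0^1\Phi_{mT/u^2}\,du,\qquad m=\lceil cK\epsilon^{-7}\rceil .
\end{equation}

The proof rests on the following construction. A \emph{splitting} of $q\in\Delta$ is a finite binary tree whose leaves are marked by labels in the support of $q$, together with a distribution, for each such label $y$, on the leaves marked $y$. Drawing $Y\sim q$ and then a leaf marked $Y$ produces a random path from the root. We record the path by one bit $z_v$ for each internal node $v$ on it. The next lemma is proved in Appendix~\ref{app-split}.

\begin{lemma}\label{lem-split}
Let $q\in\Delta$ and $0<\delta\le1/4$. There is a splitting of $q$, with an integer $n_v\ge1$ and a function $\theta_v:\Delta\to\mathbb R$ at each internal node, such that:
\begin{enumerate}
\item[(a)] $|\theta_v(p)-\theta_v(p')|^2\le n_v\,\rho(p,p')$ for all $p,p'\in\Delta$;
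\item[(b)] $\E\sum_{v\in\mathrm{path}}n_v\le177K\delta^{-4}$;
\item[(c)] for every $p\in\Delta$ and every path that ends in a leaf marked $y$,
$$
(1-\delta)^3\log\frac{p(y)}{q(y)}\le\sum_{v\in\mathrm{path}}\Big(z_v\theta_v(p)-\log\big(1+e^{\theta_v(p)}\big)\Big)-\log\Pr(\mathrm{path}).
$$
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th1}]
Put $\delta=\epsilon/8$, $B=177KT\delta^{-4}$ and $c=32\cdot177\cdot8^5$, so that $M=32B/\delta$. Let $a_k=\Phi_{4^kn}$ for $k\ge0$, and let $b=\lfloor\delta n/B\rfloor\ge\delta n/(2B)$. Since $r^a_T\le T\log K\le M$, we may assume $a_0<M$.

\smallskip
\noindent\emph{Step 1: from labels to bits.}
Fix a feature tree $\tau$ and an expert $h_{y^T}$ for each $y^T$. Let $S=\sum_{y^T}P_{h_{y^T}}(y^T\mid\x^T_\tau(y^T))$, which we may take to be positive. By Lemma~\ref{lem-sht} it suffices to bound $\log S$. Draw $Y^T$ with probabilities proportional to the terms of $S$, and put $h=h_{Y^T}$ and $\x_t=\tau(Y^{t-1})$. If $q_t$ is the law of $Y_t$ given $Y^{t-1}$, then almost surely
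$$
\log S=\sum_{t=1}^T\log\frac{h(Y_t\mid\x_t)}{q_t(Y_t)} .
$$
In round $t$, take the splitting of $q_t$ from Lemma~\ref{lem-split} and draw a leaf marked $Y_t$ with fresh randomness. Given the earlier paths, $Y_t$ still has law $q_t$. Let $Z=(Z_1,Z_2,\ldots)$ be the concatenation of the $T$ paths, padded with zeros to a fixed length. Then $Z$ determines $Y^T$ and $h$.

The prefix $Z^{i-1}$ determines whether bit $i$ is padding. If it is not, the prefix also determines the feature $\xi_i$ of its round, and the weight $n_i$ and function $\theta_i$ of its node. Padding bits contribute nothing to the entropies below, and all sums over $i$ omit them. Write $\Theta_i=\theta_i(h(\xi_i))$. Parts (b) and (c) of the lemma give $\E\sum_in_i\le B$ and
\begin{equation}\label{eq-bits}
(1-\delta)^3\log S\le H(Z)+\E\sum_i\Big(Z_i\Theta_i-\log(1+e^{\Theta_i})\Big),
\end{equation}
where $H$ denotes Shannon entropy.

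\smallskip
\noindent\emph{Step 2: descriptions of $h$ at increasing precision.}
Fix $L\ge0$. For $0\le k\le L$ let $(\mu_k,(g_w))$ attain $a_k$ in Definition~\ref{def}. (If the infimum is not attained, allow a slack and send it to zero in \eqref{eq-L}.) Form the list in which $\xi_1$ is repeated $4^kbn_1$ times, then $\xi_2$ is repeated $4^kbn_2$ times, and so on. Cut it into blocks of length $4^kn$, completing the last block with a fixed feature. The expected number of blocks is at most $1+bB/n\le1+\delta$.

Given $Z$, draw for each block an independent index $w$ from the law $\nu$ whose $\mu_k$-density is proportional to $e^{-D(h,g_w\mid\mathrm{block})}$. This law satisfies
$$
\KL(\nu\|\mu_k)+\E_\nu D(h,g_w\mid\mathrm{block})=-\log\int e^{-D(h,g_w\mid\mathrm{block})}d\mu_k\le a_k .
$$
Let $V_k$ be the sequence of these indices, padded to a fixed length by independent draws from $\mu_k$. We take $V_0,\ldots,V_L$ conditionally independent given $Z$. Mutual information is at most the mean divergence from any fixed law, here a power of $\mu_k$. Hence
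\begin{equation}\label{eq-info}
I(Z;V_k)\le(1+\delta)a_k .
\end{equation}
Run each selected function $g_w$ on its block, and let $\hat p_{k,i}$ be the mean of the outputs at the $4^kbn_i$ positions that belong to bit $i$. Since the $g_w$ are sequential, $\hat\Theta_{k,i}=\theta_i(\hat p_{k,i})$ is a bounded function of $(Z^{i-1},V_k)$. Part (a) of the lemma and the convexity of $\rho$ give
\begin{equation}\label{eq-err}
\E\sum_i(\Theta_i-\hat\Theta_{k,i})^2\le\E\sum_in_i\,\rho(h(\xi_i),\hat p_{k,i})\le\frac{(1+\delta)a_k}{4^kb}.
\end{equation}

\smallskip
\noindent\emph{Step 3: chaining.}
Let $\pi_{k,i}=\Pr(Z_i=1\mid Z^{i-1},V_0,\ldots,V_k)$ for $k\le L$, and let $\pi_{L+1,i}=Z_i$. For any $\pi\in[0,1]$ and real $\theta$, the number $\pi\theta-\log(1+e^\theta)$ is at most minus the binary entropy of $\pi$. The expected binary entropies of the $\pi_{0,i}$ add up to $H(Z\mid V_0)$. Thus \eqref{eq-bits} implies
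\begin{align*}
(1-\delta)^3\log S&\le I(Z;V_0)+\E\sum_i(Z_i-\pi_{0,i})\Theta_i\\
&=I(Z;V_0)+\sum_{k=0}^L\E\sum_i(\pi_{k+1,i}-\pi_{k,i})(\Theta_i-\hat\Theta_{k,i}).
\end{align*}
The equality holds because $\pi_{k+1,i}-\pi_{k,i}$ has mean zero given $(Z^{i-1},V_0,\ldots,V_k)$. For $k<L$, Pinsker's inequality, the chain rule and conditional independence give
$$
\E\sum_i(\pi_{k+1,i}-\pi_{k,i})^2\le I(Z;V_{k+1}\mid V_0,\ldots,V_k)\le I(Z;V_{k+1}).
$$
For $k=L$ the left side is at most the expected number of bits, which is at most $B\le M$. We now apply the Cauchy--Schwarz inequality with \eqref{eq-info}, \eqref{eq-err} and $a_k\le a_{k+1}$. Since $(1+\delta)/(1-\delta)^3\le1+\epsilon\le2$, we obtain
\begin{equation}\label{eq-L}
\log S\le(1+\epsilon)a_0+\frac2{\sqrt b}\Big(\sum_{k=0}^{L-1}2^{-k}a_{k+1}+2^{-L}\sqrt{Ma_L}\Big).
\end{equation}
Take the largest $L$ with $a_L<M$, or let $L\to\infty$ if there is no largest one. The integral of $s^{-3/2}$ over $[4^kn,4^{k+1}n]$ is $2^{-k}/\sqrt n$. So the bracket in \eqref{eq-L} is at most
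$$
\sum_{k\ge1}2^{1-k}\min\{a_k,M\}\le2\sqrt n\int_n^\infty\min\{\Phi_s,M\}\,s^{-3/2}ds .
$$
As $4\sqrt{n/b}\le\sqrt{32B/\delta}=\sqrt M$, this proves \eqref{eq-main}.

For \eqref{eq-red}, take $\epsilon=1$ and $n=M=cKT$. Together with $r^a_T\le M$, this gives $r^a_T\le4\int_0^1\min\{\Phi_{M/u^2},M\}du$. It remains to use $\Phi_{cs}\le c\,\Phi_s$ from \eqref{eq-basic} and $\Phi_s\le2\rb_s$ from Lemma~\ref{lem-low}.
\end{proof}

\begin{remark}
The factor $K$ in the horizon in \eqref{eq-red} is nearly optimal. Take a single feature, labels $0,\ldots,K-1$, and experts $h_1,\ldots,h_{K-1}$, where $h_i$ puts mass $1/K$ on $i$ and the rest on $0$. Then $r^a_1=\log(2-2/K)$. Predicting with the mean of the experts, or with their Bayesian mixture, gives $\rb_n\le\min\{n/K,1\}\log K$. Hence the factor cannot be replaced by $o(K/\log^2K)$.
\end{remark}

\paragraph{Slow Growth.}
Lemma~\ref{lem-low} and \eqref{eq-eps} lose a factor close to one in the value and a constant factor in the horizon. For slowly growing classes the second loss is negligible. Appendix~\ref{app-slow} proves the following.

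\begin{theorem}\label{th2}
Let $\CH$ contain at least two experts, and let $F_T$ be any one of $r^a_T$, $\rb_T$, $\Phi_T$.
\begin{enumerate}
\item[(i)] If $F_{2T}/F_T\to1$, then $r^a_T\sim\rb_T\sim\Phi_T$.
\item[(ii)] If $F_T=T^{o(1)}$, then for every $\epsilon>0$ the three quantities are within a factor $1+\epsilon$ of one another for all $T$ outside a set of logarithmic density zero.
\end{enumerate}
\end{theorem}

\paragraph{Parametric Growth.}
When the regret is logarithmic, $\Phi_T$ can be replaced by the logarithm of an ordinary covering number, and the error term can be sharpened. The proof is in Appendix~\ref{app-par}.

\begin{theorem}\label{th3}
For every class $\CH$, with the value $\infty$ allowed,
$$
\limsup_{T\to\infty}\frac{r^a_T}{\log T}=\limsup_{T\to\infty}\frac{\rb_T}{\log T}=\limsup_{T\to\infty}\frac{\log N_T(1)}{\log T}.
$$
If one of $r^a_T$, $\rb_T$, $\Phi_T$, $\log N_T(1)$ equals $a\log T+o(\log T)$, then so do the other three. The same holds with the error $O(\log\log T)$ in place of $o(\log T)$.
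\end{theorem}

\begin{example}
Let $\CH=\{f(\w,\cdot)\}$, where $\w$ ranges over a bounded subset of $\mathbb R^d$. Suppose that $\rho(f(\w,\x),f(\w',\x))\le C\|\w-\w'\|^{\beta}$ for all $\w,\w',\x$. A net of the parameters gives $N_T(1)=O(T^{d/\beta})$. By \eqref{eq-basic}, and \eqref{eq-eps} with $\epsilon=1/\log T$,
$$
r^a_T\le\frac d\beta\log T+O(\log\log T).
$$
Every Lipschitz $f$ has $\beta=1$, which gives the constant $d$ of \cite{whgs}. If the square roots of the probabilities are Lipschitz, then $\beta=2$. The constant $d/2$ therefore requires no second derivatives.
\end{example}

\begin{example}\label{ex-abs}
Let $K=2$, and let $\w$ and $\x$ range over the Euclidean unit ball of $\mathbb R^d$. Let $\CH_{\rm abs}$ and $\CH_{\rm lin}$ assign to label $1$ the probabilities $|\langle\w,\x\rangle|$ and $(1+\langle\w,\x\rangle)/2$. For fixed $d$, Theorem~\ref{th3} and a computation of $N_T(1)$ give
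$$
r^a_T(\CH_{\rm abs})=\Big(d-\frac12\Big)\log T+O(\log\log T),\qquad
r^a_T(\CH_{\rm lin})=\frac d2\log T+O(\log\log T).
$$
For $d\ge T$, the regrets are known to be $T^{2/3}$ and $\sqrt T$ up to logarithmic factors \cite{whgs,rs15,jpr}. The entropies $\Phi_T$ have these same two orders, again up to logarithmic factors. Thus $\Phi_T$ separates the pair of classes that prompted the question in \cite{whgs}. See Appendix~\ref{app-ex} for the proofs.
\end{example}

\paragraph{Large Growth.}
For polynomial growth below $\sqrt T$, the equivalence persists up to constant factors.

\begin{theorem}\label{th4}
Let $F_T$ be any one of $r^a_T$, $\rb_T$, $\Phi_T$. Suppose that $F_{T'}\le a(T'/T)^\gamma F_T$ for all integers $T'\ge T\ge1$, where $0\le\gamma<1/2$. Then there is $C=C(a,\gamma,K)$ such that for all $T$,
$$
\tfrac12\Phi_T\le\rb_T\le r^a_T\le C\,\Phi_T .
$$
\end{theorem}
\begin{proof}
Lemma~\ref{lem-low} gives $\Phi_s\le2F_s$ and $F_T\le2r^a_T$ for each choice of $F$. Thus $\Phi_s\le3a(s/T)^\gamma F_T$ for real $s\ge T$. Apply \eqref{eq-main} with $\epsilon=1$ and $n=jT$, where $j\ge cK$ is an integer. Using \eqref{eq-basic}, we get
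$$
r^a_T\le2j\,\Phi_T+\frac{12a\sqrt{cK}}{1-2\gamma}\,j^{\gamma-1/2}\,r^a_T .
$$
Choose $j$ so large that the coefficient of $r^a_T$ on the right is at most $1/2$, and take $C=4j$.
\end{proof}

The hypothesis holds, for instance, if $F_T\asymp T^{\gamma'}\log^\beta(2T)$ with $0<\gamma'<1/2$ and any real $\beta$. Our last result shows that \eqref{eq-red} has the right order at every exponent, and that the ranges of Theorems~\ref{th2} and~\ref{th4} cannot be extended.

\begin{theorem}\label{th5}
Let $K=2$ and $0<\gamma<1$, and define
$$
\psi_\gamma(T)=\begin{cases}T^\gamma/(1-2\gamma),&\gamma<1/2,\\ \sqrt T\log T,&\gamma=1/2,\\ T^{(3\gamma-1)/(2\gamma)},&\gamma>1/2.\end{cases}
$$
\begin{enumerate}
\item[(i)] If $\rb_T=O(T^\gamma)$, then $r^a_T=O(\psi_\gamma(T))$.
\item[(ii)] There are absolute constants $c_1,c_2>0$ such that, for each $\gamma\ge0.45$, some class has $\rb_T\le c_1T^\gamma$ for all $T$ and $r^a_T\ge c_2\psi_\gamma(T)$ for all large $T$.
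\item[(iii)] For each $\gamma<1/2$, some class has $r^a_T=O(T^\gamma)$ and $r^a_T/\rb_T\to\infty$ along a set of horizons of positive upper logarithmic density.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app-sharp}. The extremal classes are of H\"older type, as is usual in nonparametric lower bounds (cf.\ \cite{rs14,jpr}).

\section{Conclusion}

For slowly growing classes, adversarial labels cost asymptotically nothing under log-loss, and the common value of the two regrets is a Hellinger entropy. For regular growth below $\sqrt T$ they cost a constant factor. From $\sqrt T$ on they can cost more, and there we determine only the worst case over classes. Two questions remain in the range that we do settle. Our upper bound passes through the Shtarkov sum, so it is achieved by the minimax strategy of \cite{lar}; we do not give an explicit Bayesian algorithm that achieves it. We also do not know whether the error $O(\log\log T)$ in Theorem~\ref{th3} is necessary.

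\appendix

\section{Proof of Lemma~\ref{lem-split}}\label{app-split}

Write $\lambda=1-\delta$. We first treat a binary variable and then reduce the general case to it.

\paragraph{A binary variable.}
Let $Y\in\{0,1\}$ with $\Pr(Y=1)=q\in(0,1/2]$. Put $J=\lfloor\log_2(1/q)\rfloor$, $s_j=2^{-j}$ for $0\le j\le J$, and $s_{J+1}=0$. Then $q\le s_J<2q$. Let $U=0$ if $Y=1$, and let $U$ be uniform on $(0,1]$ if $Y=0$. At node $j=0,1,\ldots,J$ we disclose the bit $1\{U\le s_{j+1}\}$, stopping at the first zero. Thus $Y=1$ exactly when all $J+1$ bits equal one. Node $j$ is reached with probability $q+(1-q)s_j\le2s_j$, so the expected number of bits is at most $4$.

For $p\in[0,1]$, shrink $p$ toward $q$, first arithmetically and then geometrically:
$$
\hat p=\delta q+\lambda p,\qquad\tilde p=q^\delta\hat p^{\,\lambda}.
$$
By the AM--GM inequality, $\hat p\ge q^\delta p^\lambda$ and $\tilde p\le\delta q+\lambda\hat p=(1-\lambda^2)q+\lambda^2p$. One more application of AM--GM, to the resulting lower bound on $1-\tilde p$, gives
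\begin{equation}\label{eq-shrink}
\frac{\tilde p}q\ge\Big(\frac pq\Big)^{\lambda^2},\qquad
\frac{1-\tilde p}{1-q}\ge\Big(\frac{1-p}{1-q}\Big)^{\lambda^2},\qquad
1-\tilde p\ge\frac\delta2 .
\end{equation}
Let $\vartheta_j(p)$ be the log-odds that bit $j$ would have, given that node $j$ is reached, if $Y$ were Bernoulli with mean $\tilde p$:
$$
\vartheta_j(p)=\log\frac{\tilde p+(1-\tilde p)s_{j+1}}{(1-\tilde p)(s_j-s_{j+1})}.
$$
Under that law a path has probability $\prod_je^{z_j\vartheta_j}/(1+e^{\vartheta_j})$. The path determines $Y$, and its law given $Y$ does not depend on the mean of $Y$. The ratio of this product to $\Pr(\mathrm{path})$ is therefore $\tilde p/q$ or $(1-\tilde p)/(1-q)$. By \eqref{eq-shrink}, property (c) holds with the factor $\lambda^2$ in place of $\lambda^3$.

We next bound the derivative of $\vartheta_j$ with respect to $\sqrt p$. Write $s=s_{j+1}$. Then
$$
\frac{d\vartheta_j}{d\tilde p}=\frac1{(1-\tilde p)(\tilde p+(1-\tilde p)s)}\le\frac2{\delta\max\{\tilde p,s\}},\qquad
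\frac{d\tilde p}{d\sqrt p}=\frac{2\lambda^2\sqrt p\,\tilde p}{\hat p}\le\frac{2\tilde p}{\sqrt{\hat p}},
$$
and so
$$
\Big(\frac{d\vartheta_j}{d\sqrt p}\Big)^2\le\frac{16}{\delta^2\hat p}\Big(\frac{\tilde p}{\max\{\tilde p,s\}}\Big)^2 .
$$
For $j=J$ we use $\hat p\ge\delta q$. For $j<J$ we have $s\ge q$, and since $1/\lambda\le2$,
$$
\frac{\min\{1,\tilde p/s\}^2}{\hat p}\le\frac{(\tilde p/s)^{1/\lambda}}{\hat p}=\frac1s\Big(\frac qs\Big)^{\delta/\lambda}\le\frac1s\Big(\frac qs\Big)^\delta .
$$
Hence $|\vartheta_j(p)-\vartheta_j(p')|^2\le\ell_j(\sqrt p-\sqrt{p'})^2$, where
$$
\ell_j=\frac{16}{\delta^2s_{j+1}}\Big(\frac q{s_{j+1}}\Big)^\delta\quad(j<J),\qquad\ell_J=\frac{16}{\delta^3q}.
$$
Node $j<J$ is reached with probability at most $4s_{j+1}$, and node $J$ with probability at most $3q$. Since $1-2^{-\delta}\ge\delta/2$,
\begin{equation}\label{eq-cost}
\E\sum_{j\in\mathrm{path}}\ell_j\le\frac{64}{\delta^2}\sum_{i\ge0}2^{-\delta i}+\frac{48}{\delta^3}\le\frac{176}{\delta^3}.
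\end{equation}
The geometric shrinking is what makes this series converge. Without it the bound would grow like $\log(1/q)$.

\paragraph{General labels.}
Number the support of $q$ as $1,\ldots,K'$, and let $A_l=\{l,\ldots,K'\}$. For $l=1,\ldots,K'-1$ we ask whether $Y=l$, stopping at the first positive answer. Question $l$ is asked with probability $q(A_l)$. We disclose its answer by the binary construction, letting the answer that is less likely under $q(\cdot\mid A_l)$ play the role of $1$. If $K'=1$, the tree is a single leaf.

For $p\in\Delta$ put $p^\circ=\delta q+\lambda p$, and let $p_l$ be the probability of that answer under $p^\circ(\cdot\mid A_l)$. At node $j$ of question $l$ define
$$
\theta_v(p)=\vartheta_j(p_l),\qquad n_v=\Big\lceil\frac{\ell_j}{\delta\,q(A_l)}\Big\rceil .
$$

To prove (a), consider the vector $\sigma(p)=\big(\sqrt{p^\circ(l)},\sqrt{p^\circ(A_{l+1})}\big)$. Its squared norm is at least $\delta q(A_l)$, and $\sqrt{p_l}$ is a coordinate of $\sigma(p)/\|\sigma(p)\|$. The map $\sigma\mapsto\sigma/\|\sigma\|$ is $(1/r)$-Lipschitz on $\{\|\sigma\|\ge r\}$, being a multiple of the projection onto a ball. Also $\|\sigma(p)-\sigma(p')\|^2\le\rho(p^\circ,p'^\circ)\le\rho(p,p')$, by the triangle inequality and convexity. Thus $(\sqrt{p_l}-\sqrt{p'_l})^2\le\rho(p,p')/(\delta q(A_l))$, which gives (a).

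By \eqref{eq-cost}, the expected total weight is at most
$$
\sum_{l<K'}q(A_l)\Big(\frac{176}{\delta^4q(A_l)}+4\Big)\le177K\delta^{-4},
$$
which is (b).

Finally, the conditional probabilities of the answers that lead to $y$ multiply to $q(y)$ under $q$. Under $p^\circ$ they multiply to $p^\circ(y)/p^\circ(A_1)\ge q(y)^\delta p(y)^\lambda$. Summing the binary form of (c) over the questions asked, we find that the right side of (c) is at least $\lambda^2\cdot\lambda\log(p(y)/q(y))$. \qed

\section{Proof of Theorem~\ref{th2}}\label{app-slow}

Two experts $h,h'$ differ at some $\x$, and every $p\in\Delta$ has $\rho$-distance at least $\rho(h(\x),h'(\x))/4$ from one of $h(\x),h'(\x)$. Hence $\Phi_1>0$, and all three quantities are positive.

Fix $0<\epsilon\le1/2$. Let $m$ be as in \eqref{eq-eps}, $k=\lceil1/\epsilon\rceil$ and $b=mk^2$. For each choice of $F$, Lemma~\ref{lem-low} and monotonicity give
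\begin{equation}\label{eq-F}
\Phi_T\le2F_T,\qquad\Phi_T\le(1+\epsilon)F_{kT},\qquad F_T\le(1+\epsilon)r^a_{kT}.
\end{equation}
Choose $0<\eta\le1/8$ with $(4kmb)^\eta\le1+\epsilon$. Call an integer $j\ge0$ \emph{regular} if $F_{2^{j+i}}\le2^{\eta i}F_{2^j}$ for all $i\ge0$.

Let $j$ be regular, and put $T_0=2^j$ and $f=F_{T_0}$. Then $F_s\le(2s/T_0)^\eta f$ for all real $s\ge T_0$. For $T_0\le T\le2bT_0$, it follows from \eqref{eq-F} that
$$
\Phi_{mT}\le(1+\epsilon)^2f,\qquad\int_0^1\Phi_{mT/u^2}\,du\le\frac{2(1+\epsilon)f}{1-2\eta}\le4f .
$$
Hence \eqref{eq-eps} gives
\begin{equation}\label{eq-reg}
r^a_T\le(1+\epsilon)\Phi_{mT}+8\epsilon f .
\end{equation}
So all three quantities are at most $(1+O(\epsilon))f$ in this range, with an absolute implied constant.

Now apply \eqref{eq-reg} at $T=kT_0$, where $r^a_T\ge f/(1+\epsilon)$. This shows $\Phi_{mkT_0}\ge(1-O(\epsilon))f$, and Lemma~\ref{lem-low} then shows $\rb_{bT_0}\ge(1-O(\epsilon))f$. By monotonicity, all three quantities equal $(1+O(\epsilon))f$ for $b2^j\le T\le b2^{j+1}$.

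Under the hypothesis of (i), every large $j$ is regular. Since $\epsilon$ is arbitrary, (i) follows.

For (ii) it suffices to show that only $o(n)$ integers $j\le n$ are irregular. The sequence $u_j=\log_2(F_{2^j}/F_1)$ is nonnegative, nondecreasing and $o(j)$. Each irregular $j$ has some $i=i(j)\ge1$ with $u_{j+i}-u_j>\eta i$. If $n$ is large and $j\le n$, then $i\le n$, since otherwise $u_{j+i}\le u_{2i}\le\eta i$. Starting from the left, repeatedly take the least irregular $j\le n$ not yet covered, and cover the interval $[j,j+i(j))$. These intervals are disjoint and lie in $[0,2n]$. Their total length is therefore at most $u_{2n}/\eta=o(n)$. \qed

\section{Proof of Theorem~\ref{th3}}\label{app-par}

We first replace the random cover of Lemma~\ref{lem-low} by a finite one. There may be infinitely many feature sequences, so independent sampling and a union bound do not suffice. We choose the cover online instead.

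\begin{lemma}\label{lem-fin}
Let $k,T\ge1$ be integers, $R=r^a_{kT}$ and $\alpha_0=(2KkT)^{-2}$. Then
$$
\log N_T\Big(\frac{8(R+2)}k\Big)\le R+3+\log\big(1+\log N_T(\alpha_0)\big).
$$
\end{lemma}
\begin{proof}
Put $C=R+2$. Let $\CG_0$ be a smallest cover of radius $\alpha_0$. It is finite, because a grid on the square roots of the probabilities in each round gives
\begin{equation}\label{eq-crude}
\log N_T(\alpha)\le KT\log\big\lceil\sqrt{KT/\alpha}\,\big\rceil .
\end{equation}
Call $\x^T$ \emph{admissible} for $f\in\CG_0$ if $D(h,f\mid\x^T)\le\alpha_0$ for some $h\in\CH$. As in Lemma~\ref{lem-low}, each feature is presented for a block of $k$ rounds. Let $P_f$ be the law under which the labels of block $t$ are i.i.d.\ from $f(\x^t)$.

\smallskip
\noindent\emph{A predictor that competes with $\CG_0$.}
Take a strategy with regret at most $R+1$ over $kT$ rounds. Pass the labels that it generates independently through the channel $W(y\mid y')=(1\{y=y'\}+\beta)/(1+K\beta)$, where $\beta=1/(KkT)$. Call the resulting law $Q$. The law of any initial segment of labels depends only on the features shown so far, so $Q$ is again given by a strategy. It dominates $e^{-R-1}P_{\tilde h}$ for every $h\in\CH$, where $\tilde h=(h+\beta)/(1+K\beta)$.

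If $D(h,f\mid\x^T)\le\alpha_0$, then $f(\x^t)\le h(\x_t)+2\sqrt{\alpha_0}=h(\x_t)+\beta$ coordinatewise. Thus $P_f\le(1+K\beta)^{kT}P_{\tilde h}\le eP_{\tilde h}$. We conclude that
\begin{equation}\label{eq-dom}
P_f(y^{kT}\mid\x^T)\le e^CQ(y^{kT}\mid\x^T)\quad\text{for all $y^{kT}$ and all $\x^T$ admissible for $f$.}
\end{equation}

\smallskip
\noindent\emph{One simulated run.}
Let $\hat p_t$ be the mean prediction of $Q$ in block $t$. Say that a label sequence \emph{fails} for $f$ if $\sum_t\rho(f(\x^t),\hat p_t)>2C/k$. Consider any rule that selects each $\x_t$ from the labels of earlier blocks and always produces a sequence admissible for $f$. Under this rule $P_f$ and $Q$ are probability laws on label sequences, and \eqref{eq-dom} gives $\KL(P_f\|Q)\le C$. As in Lemma~\ref{lem-low}, $\E_{P_f}\sum_t\rho(f(\x^t),\hat p_t)\le C/k$. By Markov's inequality, failure has $P_f$-probability at most $1/2$. By \eqref{eq-dom}, it has $Q$-probability at most $1-e^{-C}/2$.

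Define $u_f(\x^t,y^{kt})$ by backward induction. It is zero if $\x^t$ is not a prefix of a sequence admissible for $f$. Otherwise it is the indicator of failure when $t=T$, and for $t<T$ it is
$$
u_f(\x^t,y^{kt})=\sup_{\x_{t+1}}\ \E_Q\big[u_f(\x^{t+1},Y^{k(t+1)})\mid\x^{t+1},y^{kt}\big].
$$
At $t=0$ this is the supremum of the failure probability over the rules just considered. It is therefore at most $1-e^{-C}/2$.

\smallskip
\noindent\emph{Many runs, chosen deterministically.}
We maintain $N=\lfloor2e^C\log|\CG_0|\rfloor+1$ label sequences $y_{(1)},\ldots,y_{(N)}$ and the potential
$$
\Psi_t=\sum_{f\in\CG_0}\prod_{j=1}^Nu_f\big(\x^t,y_{(j)}^{kt}\big).
$$
Initially $\Psi_0\le|\CG_0|\exp(-Ne^{-C}/2)<1$. When $\x_{t+1}$ arrives, extending the $N$ sequences independently according to $Q$ would give $\E\Psi_{t+1}\le\Psi_t$. We take the lexicographically first extension with $\Psi_{t+1}\le\Psi_t$.

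Let $g_j(\x^t)$ be the value of $\hat p_t$ along $y_{(j)}$. Each $g_j$ is a sequential function. Given $h$ and $\x^T$, choose $f\in\CG_0$ with $D(h,f\mid\x^T)\le\alpha_0$. Since $\Psi_T<1$, some $y_{(j)}$ does not fail for $f$. By the triangle inequality,
$$
D(h,g_j\mid\x^T)\le\big(\sqrt{\alpha_0}+\sqrt{2C/k}\big)^2\le8C/k .
$$
Finally, $\log N\le R+3+\log(1+\log|\CG_0|)$.
\end{proof}

We now prove Theorem~\ref{th3}. If none of the four quantities is $O(\log T)$, all the upper limits are infinite and there is nothing more to prove. Otherwise $\Phi_T=O(\log T)$, by Lemma~\ref{lem-low} or \eqref{eq-basic}. Then $\rb_T\le r^a_T=O(\log T)$ by \eqref{eq-eps}.

Let $T$ be large. Lemma~\ref{lem-fin} with $k=T^4$, together with \eqref{eq-crude}, gives $\log N_T(T^{-3})=O(\log T)$. We insert this in a second application of the lemma, with $k=\lceil\log^2T\rceil$, for which $\alpha_0\ge T^{-3}$ and $8(R+2)/k\le1$. This gives the first bound below. The others follow from \eqref{eq-eps} with $\epsilon=1/\log T$, from Lemma~\ref{lem-low}, and from \eqref{eq-basic}:
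\begin{align*}
\log N_T(1)&\le r^a_{T\lceil\log^2T\rceil}+O(\log\log T),&r^a_T&\le\Phi_{T\log^8T}+O(1),\\
\Phi_T&\le\rb_{T\lceil\log T\rceil}+O(1),&\Phi_T&\le\log N_T(1)+1 .
\end{align*}
Together with $\rb_T\le r^a_T$, these show that any two of the four quantities, say $A$ and $B$, satisfy
$$
A_T\le B_{T\log^{12}T}+O(\log\log T).
$$
Multiplying or dividing $T$ by $\log^{12}T$ changes $\log T$ by $O(\log\log T)$. All the claims now follow by monotonicity. \qed

\section{Proofs for Example~\ref{ex-abs}}\label{app-ex}

We identify a binary distribution with its mean, and use
$$
\frac{(p-p')^2}{4\max\{p,p'\}}\le\rho(p,p')\le2|p-p'| .
$$
For fixed $d$ it suffices, by Theorem~\ref{th3}, to estimate $\log N_T(1)$ up to $O(\log\log T)$.

The lower bounds rest on the following observation. Take a tree of depth $\ell$ with a feature at each internal node and an expert at each leaf, and put $n=\lfloor T/\ell\rfloor$. Suppose that experts below different children of a node always have $\rho>4/n$ at the feature of that node. Then $N_T(1)$ is at least the number of leaves. To see this, associate with each leaf the features on its path, each repeated $n$ times. Two such sequences agree through the block of the node at which the paths part. By the triangle inequality on that block, one sequential function cannot serve both leaves.

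\paragraph{The class $\CH_{\rm abs}$.}
Write $\w=a{\bf v}$ with $a\in[0,1]$ and $\|{\bf v}\|=1$. Take $O(\sqrt T)$ values that approximate every $a$ to within $\rho\le1/(4T)$, and a $1/(8T)$-net of the sphere with $O(T^{d-1})$ points. By convexity, $\rho(az,a'z)\le\rho(a,a')$ for $z\in[0,1]$. So the products form a cover with $\rho\le1/T$ at every feature, and $N_T(1)=O(T^{d-1/2})$.

For the lower bound, let $L=\lceil\log_2\log T\rceil$ and $\ell=1+(d-1)L$. Consider $\w=a(1,u_2,\ldots,u_d)$ with $a\in[\frac1{2\sqrt d},\frac1{\sqrt d}]$ and $u_i\in[0,1]$. The root has the feature ${\bf e}_1$. Its $\Omega(\sqrt n)$ children fix values of $a$ spaced $5/\sqrt n$ apart.

We then spend $L$ levels on each $u_i$. Put $\beta=65\sqrt d$ and $\delta_l=(\beta/n)^{1-2^{-l}}$, so that $\delta_0=1$ and $\delta_{l+1}^2=\beta\delta_l/n$. Suppose $u_i$ has been confined to $[z,z+\delta_l]\subset[0,1]$. The feature $({\bf e}_i-z{\bf e}_1)/2$ gives the probability $a(u_i-z)/2\le a\delta_l/2$. Cut the interval into pieces of length $\delta_{l+1}$ and keep every other piece as a child. For large $T$ this gives at least $\delta_l/(4\delta_{l+1})$ children. Experts in different children satisfy
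$$
\rho\ge\frac{(a\delta_{l+1}/2)^2}{2a\delta_l}=\frac{a\beta}{8n}>\frac4n .
$$
Since $\delta_L\le e\beta/n$, there are $\Omega\big(\sqrt n\,(4^{-L}n)^{d-1}\big)$ leaves. Thus $\log N_T(1)\ge(d-\frac12)\log T-O(\log\log T)$.

\paragraph{The class $\CH_{\rm lin}$.}
Consider the unit vectors $\tilde\w=(\w,\sqrt{1-\|\w\|^2},0)$ and $\tilde\x=(\x,0,\sqrt{1-\|\x\|^2})$. The square roots of the two label probabilities are $\|\tilde\w\pm\tilde\x\|/2$, which are Lipschitz in $\tilde\w$. As $\tilde\w$ ranges over a $d$-dimensional hemisphere, $N_T(1)=O(T^{d/2})$. The features ${\bf e}_1,\ldots,{\bf e}_d$ and a grid of spacing $10/\sqrt{\lfloor T/d\rfloor}$ in $[0,1/\sqrt d]^d$ give $N_T(1)=\Omega(T^{d/2})$.

\paragraph{Dimension $d\ge T$.}
The upper bounds follow from $\Phi_T\le2r^a_T$ and the cited bounds on the regret. For the lower bounds, present each of ${\bf e}_1,\ldots,{\bf e}_k$ for $n=\lfloor T/k\rfloor$ rounds. Let the first $k$ coordinates of $\w$ be independent and uniform on $\{0,k^{-1/2}\}$, and let the others be zero. Let $\rho_0$ be the value of $\rho$ between the two possible predictions at ${\bf e}_i$. On each block, any sequential function $g$ is at distance at least $n\rho_0/4$ from one of the two. Hence
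$$
\E_\w\,e^{-D(h_\w,g\mid\x^T)}\le\Big(\frac{1+e^{-n\rho_0/4}}2\Big)^k,
$$
and $\Phi_T=\Omega(k)$ whenever $n\rho_0=\Omega(1)$. For $\CH_{\rm abs}$ we have $\rho_0\ge k^{-1/2}$, and we take $k=\lfloor T^{2/3}\rfloor$. For $\CH_{\rm lin}$ we have $\rho_0\ge1/(16k)$, and we take $k=\lfloor\sqrt T\rfloor$. \qed

\section{Proof of Theorem~\ref{th5}}\label{app-sharp}

Part (i) follows from \eqref{eq-red}, because $\int_0^1\min\{(T/u^2)^\gamma,T\}\,du=O(\psi_\gamma(T))$.

For the other parts, let $\CX=[0,1)$, $p=2\gamma/(1-\gamma)$ and $d_j=\lceil2^{pj}\rceil$. Given a set $\mathcal J$ of positive integers, let $\CH_{\mathcal J}$ consist of the experts
$$
h(1\mid x)=\frac12+\frac14\sum_{j\in\mathcal J}2^{-j}f_j(x),
$$
where each $f_j$ takes values in $\{-1,0,1\}$ and is constant on the intervals $[(i-1)/d_j,i/d_j)$. We claim that for every integer $J\ge0$,
\begin{equation}\label{eq-holder}
\rb_T\le2\sum_{j\in\mathcal J,\ j\le J}d_j+4^{-J}T,\qquad
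4r^a_T\ge\sum_{j\in\mathcal J,\ j>J,\ d_j\le T}2^{-j}\sqrt{Td_j}-4^{-J}T .
\end{equation}
For the first bound, use the uniform Bayesian mixture of the experts with $f_j=0$ for all $j>J$. The logarithm of their number is at most $2\sum_{j\in\mathcal J,\,j\le J}d_j$. Dropping the terms with $j>J$ changes a probability in $[1/4,3/4]$ by at most $2^{-J}/4$, which costs divergence at most $4^{-J}$ per round.

For the second bound, take $x_t=(t-1)/T$ and the experts with $f_j=0$ for $j\le J$. Put $v_t=2h(1\mid x_t)-1$, so that $|v_t|\le2^{-J}/2$. Let $\sigma_t$ be independent uniform signs. Lemma~\ref{lem-sht}, Jensen's inequality and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give
$$
r^a_T\ge\E\sup_h\sum_t\log(1+\sigma_tv_t)\ge\E\sup_h\sum_t\sigma_tv_t-4^{-J}T/4 .
$$
The supremum separates over the scales $j$ and over their intervals. If $d_j\le T$, each interval contains at least $T/(2d_j)$ of the points. A sum of $n$ independent signs has mean absolute value at least $\sqrt{n/2}$ \cite{szarek}. So scale $j$ contributes at least $2^{-j}\sqrt{Td_j}/4$, and \eqref{eq-holder} follows.

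\paragraph{Part (ii).}
Let $\mathcal J$ contain all positive integers, and let $J=\lfloor\frac{1-\gamma}2\log_2T\rfloor$. Then $4^{-J}T\le4T^\gamma$ and $2^{pJ}\le T^\gamma$. As $p>1$, the first bound in \eqref{eq-holder} gives $\rb_T\le c_1T^\gamma$. The sum in the second bound runs over $J<j\le\frac1p\log_2T$, and its terms are at least $\sqrt T\,2^{-\kappa j}$, where $\kappa=(1-2\gamma)/(1-\gamma)$. The number of terms tends to infinity with $T$.
\begin{itemize}
\item If $\gamma<1/2$, then $\sqrt T\,2^{-\kappa J}\ge T^\gamma$ and $2^\kappa-1\le\kappa\le2(1-2\gamma)$. Summing the geometric series gives
$$
\liminf_{T\to\infty}\frac{r^a_T}{T^\gamma}\ge\frac1{8(1-2\gamma)}-1\ge\frac1{40(1-2\gamma)},
$$
where the last step uses $\gamma\ge0.45$.
\item If $\gamma=1/2$, there are $\frac14\log_2T-O(1)$ terms, each at least $\sqrt T$.
\item If $\gamma>1/2$, the last term has $2^{-j}\ge T^{-1/p}$, and the next scale $j'=j+1$ has $d_{j'}>T$. At scale $j'$ every point lies in its own interval. So that scale, which was omitted from \eqref{eq-holder}, alone contributes $2^{-j'}T/2\ge T^{1-1/p}/4$ to the expected supremum. Since $1-1/p=(3\gamma-1)/(2\gamma)>\gamma$, we get $r^a_T\ge(\frac14-o(1))\psi_\gamma(T)$.
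\end{itemize}

\paragraph{Part (iii).}
Let $\mathcal J$ be the set of powers of $4$. The same choice of $J$ gives $\rb_T=O(T^\gamma)$, and then $r^a_T=O(T^\gamma)$ by part (i).

Fix a large $j\in\mathcal J$, and consider the horizons $T=4^jd_j/s$ with $j\le s\le\sqrt{d_j}$. Since $p<2$, they satisfy $T\ge d_j$. With $J=j-1$, the bounds \eqref{eq-holder} become
$$
\rb_T=O\big(d_j^{1/4}+d_j/s\big)=O(d_j/s),\qquad4r^a_T\ge d_j/\sqrt s-4d_j/s .
$$
Hence $r^a_T/\rb_T=\Omega(\sqrt j)$ at these horizons. The values of $\log T$ fill an interval of length $\frac12\log d_j-\log j$ that ends at $\log(4^jd_j)$. The ratio of these two numbers tends to $p/(4+2p)>0$. So the union of these sets of horizons over $j\in\mathcal J$ has positive upper logarithmic density. \qed

\end{document}
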